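# On sharp tolerances in inf-convolution-based robust practical stabilization under computational uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Osinenko and Streif studied sample-and-hold stabilization by inf-convolution feedback under disturbances, measurement errors and inexact optimization. Their theorem requires a Lipschitz control Lyapunov function (CLF) with an additional differentiability property. For locally Lipschitz dynamics, we remove both requirements: every continuous CLF works. We bound the sampling time and all four errors explicitly in terms of a normalized decay rate $\omega$, and show that each bound has the best worst-case order for this feedback. We then give a predictive variant that tolerates measurement errors and disturbances of order $\omega$, however fast the sampling. Under a mild condition on the permitted overshoot, it admits sampling times of order $\max\{\omega^2,\omega/\sqrt n\}$ in dimension $n$. For $n\ge2$, no deterministic causal controller improves any of these three orders in the worst case.

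## I. Introduction

Continuous static feedback does not suffice to stabilize all asymptotically controllable systems [3]. Clarke, Ledyaev, Sontag and Subbotin [4] overcame this obstruction by a sample-and-hold (SH) feedback built from the inf-convolution (InfC) of a continuous CLF. Feedbacks of this type tolerate measurement errors proportional to the sampling time [5], [6]. For static feedback, a tolerance independent of the sampling time requires a smooth CLF [7], whereas a controller with an internal model escapes this restriction [8]. These works assume exact optimization.

Inexact optimization was treated by Osinenko, Beckenbach and Streif [2], and combined with noise and disturbances by Schmidt, Osinenko and Streif [1, Theorem 1]. The difficulty is that an approximate minimizer need not produce a proximal subgradient. Both papers therefore assume that the difference quotients of a Lipschitz CLF converge uniformly, either on compact sets [2] or on fine nets of points to which the controller has access [1, Assumption 2]. Whether such an assumption is necessary is left open in [2, Section V].

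*This work shows that the assumption is unnecessary, and determines how large the uncertainties may be.* The table lists the orders of the tolerances as the decay rate $\omega$ tends to zero with the other constants fixed. Its first row is read off from the proof in [1].

| | sampling time $\delta$ | measurement error $\bar e$ | disturbance $\bar q$ | InfC accuracy $\varepsilon$ | control accuracy $\eta$ |
|---|---|---|---|---|---|
| [1], with its Assumption 2 | $\omega^3$ | see Remark 4 | $\omega^2$ | at most $\omega^6$ | $\omega$ |
| Theorem 1, InfC feedback | $\omega^2$ | $\omega\delta$ | $\omega$ | $\omega\delta$ | $\omega$ |
| Theorem 2, predictive variant | $\max\{\omega^2,\omega/\sqrt n\}$ | $\omega$ | $\omega$ | $\omega^3$ | $\omega$ |

In the worst case, the second row is sharp for the InfC feedback (Theorem 3), and the first three entries of the last row are sharp among all controllers (Theorem 4).

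Several ingredients are borrowed. The decay estimate follows the scheme of [4], [5], [2]. The regularity assumption is removed by a quadratic perturbation, as in the Borwein–Preiss principle [9]. A periodically reset internal model goes back to [8]. Rounding of relaxed controls is studied in [10], [12] and is used for stabilization with finitely many inputs in [11]. Our rounding lemma only combines the technique of [13] with a theorem of Kulkarni, Reis and Rothvoss [14].

Section III states the stabilization theorems with proof sketches, and Section IV gives the matching limitations. Complete proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B_R(x)$ is the closed ball of radius $R$ about $x$, and $\mathcal B_R:=\mathcal B_R(0)$. We write $\operatorname{co}$ for the convex hull, $e_i$ for the coordinate vectors, and $\Omega_c:=\{x:V(x)\le c\}$.

## II. Preliminaries

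### A. System description and assumptions

We consider

$$\dot x=f(x,u_k)+q(t),\qquad t\in[k\delta,(k+1)\delta),\quad x\in\mathbb R^n,\quad u_k\in\mathbb U. \tag{1}$$

The disturbance $q$ is measurable with $\|q(t)\|\le\bar q$. The controller receives measurements $\hat x_k$ of $x_k:=x(k\delta)$ with $\|\hat x_k-x_k\|\le\bar e$. As in [1], the model $f$ is known and computing time is neglected.

**Assumption 1.** On every ball, $f(\cdot,u)$ is bounded and Lipschitz, uniformly in $u\in\mathbb U$.

Throughout, $V:\mathbb R^n\to\mathbb R$ is continuous, proper and positive definite. A vector $\xi$ is a *proximal subgradient*, written $\xi\in\partial_PV(x)$, if for some $c\ge0$ and all $x'$ near $x$,

$$V(x')\ge V(x)+\langle\xi,x'-x\rangle-c\|x'-x\|^2 .$$

We call $V$ a *CLF* if there is a continuous function $w$, positive off the origin, such that

$$\inf_{u\in\mathbb U}\langle\xi,f(x,u)\rangle\le-w(x)\qquad\text{for all }x\ne0,\ \xi\in\partial_PV(x).$$

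Let $\mathcal D_\theta V(x):=\liminf_{\mu\downarrow0}(V(x+\mu\theta)-V(x))/\mu$. For $\xi\in\partial_PV(x)$ and $\theta\in\overline{\operatorname{co}}f(x,\mathbb U)$,

$$\inf_u\langle\xi,f(x,u)\rangle\le\langle\xi,\theta\rangle\le\mathcal D_\theta V(x). \tag{2}$$

Hence every CLF in the sense of [1] is a CLF in our sense. All our bounds are expressed through the following constants.

**Definition 1 (Decay data).** Let $0<a\le b$, $K,L,M>0$, $\omega\in(0,1]$ and $\rho\ge\omega$, and put $\ell:=M/L$. These numbers are *decay data* for $(f,V)$ if some set $\mathbb X\supseteq\Omega_{b+K\ell\rho}+\mathcal B_{\ell\rho}$ has the following properties.

- **(D1)** On $\mathbb X$, each $f(\cdot,u)$ is $L$-Lipschitz and bounded in norm by $M$.
- **(D2)** $V(x)-V(y)\le K\|x-y\|+K\ell\omega/100$ for all $x\in\mathbb X$ and $y\in\mathbb R^n$.
- **(D3)** $\inf_u\langle\xi,f(x,u)\rangle\le-KM\omega$ whenever $x\in\mathbb X$, $V(x)\ge a$ and $\xi\in\partial_PV(x)$.

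Here $\omega$ is the normalized decay rate and $\rho$ is the permitted overshoot. Because of the additive term in (D2), $V$ need not be Lipschitz.

**Lemma 1.** *Let Assumption 1 hold and let $V$ be a CLF. For all $R>r>0$ there are decay data with $\mathcal B_R\subseteq\Omega_b$ and $\Omega_{a+K\ell\rho}\subseteq\mathcal B_r$.*

### B. Controller description

For $\alpha>0$, put

$$\Phi_x(y):=V(y)+\frac{\|y-x\|^2}{2\alpha^2},\qquad V_\alpha(x):=\min_y\Phi_x(y).$$

A point $y$ is an *$\varepsilon$-minimizer at $x$* if $\Phi_x(y)\le V_\alpha(x)+\varepsilon$. Adopting the abbreviation of [1], we call $u\in\mathbb U$ a *uInfC action at $x$* if, for some $\varepsilon$-minimizer $y$ at $x$,

$$\langle\zeta,f(y,u)\rangle\le\inf_{v\in\mathbb U}\langle\zeta,f(y,v)\rangle+\eta,\qquad\zeta:=\frac{x-y}{\alpha^2}. \tag{3}$$

The *uInfC controller* applies any uInfC action at $\hat x_k$. Statements about all its trajectories include all such choices.

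**Definition 2 (Robust practical stabilization).** A controller *$(R,r)$-stabilizes* (1) with given $\delta,\bar e,\bar q,\varepsilon,\eta$ if all resulting trajectories from $\mathcal B_R$ are uniformly bounded and remain in $\mathcal B_r$ after a common finite time.

Given decay data, measure time in units of $1/L$, length in units of $\ell$, and $V$ in units of $K\ell$. This gives $K=L=M=1$. It preserves $\omega$, $\rho$ and the form of the controller, and it replaces

$$(\alpha^2,\delta,\bar e,\bar q,\varepsilon,\eta)\quad\text{by}\quad\Big(\frac{K\alpha^2}{\ell},\ L\delta,\ \frac{\bar e}{\ell},\ \frac{\bar q}{M},\ \frac{\varepsilon}{K\ell},\ \frac{\eta}{KM}\Big). \tag{4}$$

Lemma 2 and Section III use these *normalized units*, together with the choice

$$\alpha^2=\lambda:=\omega/100 .$$

Thus $\lambda\le1/100$ and $\rho\ge100\lambda$, and (D2) reads $V(x)\le V(y)+\|x-y\|+\lambda$.

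**Lemma 2.** *Let $x\in\mathbb X$ and $\varepsilon\le\lambda/2$. Let $y$ be an $\varepsilon$-minimizer at $x$, and let $\zeta=(x-y)/\lambda$.*

*(a) We have $\|\zeta\|\le3$ and $V(x)-2\lambda\le V_\alpha(x)\le V(x)$.*

*(b) For all $x'$, $\ V_\alpha(x')\le V_\alpha(x)+\varepsilon+\langle\zeta,x'-x\rangle+\|x'-x\|^2/(2\lambda)$.*

*(c) There are an $\varepsilon$-minimizer $z$ at $x$ and a vector $\xi\in\partial_PV(z)$ with*

$$\|z-y\|\le\sqrt{2\lambda\varepsilon},\qquad\|\xi-\zeta\|\le2\sqrt{2\varepsilon/\lambda}.$$

Part (c) replaces Assumption 2 of [1]. The pair $(z,\xi)$ occurs only in the analysis and is never computed.

The predictive controller also needs a rounding lemma.

**Lemma 3.** *Let $C_0,\dots,C_{N-1}\subset\mathcal B_1\subset\mathbb R^n$ be finite sets, and let $m_k\in\operatorname{co}C_k$. Let $(A,B)$ be either $(\sqrt N,\,2\sqrt N)$ or $(20\sqrt n,\ 61\sqrt n+40\sqrt{\ln N})$. Then there are $c_k\in C_k$ such that $S_k:=\sum_{i<k}(c_i-m_i)$ satisfies*

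$$\|S_N\|+\frac1N\sum_{k<N}\|S_k\|\le6A,\qquad\max_{k\le N}\|S_k\|\le3B .$$

## III. Robust practical stabilization under computational uncertainty

**Theorem 1.** *Let Assumption 1 hold, and fix decay data for $(f,V)$. In normalized units, let $\alpha^2=\lambda$ and*

$$\delta\le\lambda^2,\qquad\bar e\le\lambda\delta,\qquad\varepsilon\le\lambda\delta,\qquad\bar q\le\lambda,\qquad\eta\le\lambda. \tag{5}$$

*Then every uInfC trajectory from $\Omega_b$ exists for all $t\ge0$ and satisfies*

$$V(x(t))\le\max\{V(x(0))-\tfrac23\omega t,\ a\}+9\lambda. \tag{6}$$

*In particular, for every continuous CLF and all $R>r>0$, uInfC $(R,r)$-stabilizes (1) under (5), with the data of Lemma 1.*

*Proof (Sketch).* By Lemma 2(c), the decay condition at $(z,\xi)$ transfers to $(y,\zeta)$ with an error of order $\lambda$. Lemma 2(b) then gives a decrease of $V_\alpha$ from sample to sample. See Appendix D. ∎

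**Remark 1.** The bounds (5) do not depend on the state or explicitly on the dimension. Algorithm 1 of [1] moves $y$ to an auxiliary point within a distance $\chi$. By uniform continuity of $V$ on compact sets, this only enlarges $\varepsilon$ by an amount that vanishes with $\chi$. That algorithm is therefore covered as well, and its auxiliary step can be omitted.

Theorem 3 will show that uInfC cannot improve on the orders in (5). To go further, we run uInfC on the model and round the resulting input to the sampling grid.

**Algorithm 1 (Predictive uInfC, in normalized units).**

*Set:* $h:=\lambda^2$, $N:=\lfloor1/\delta\rfloor$ and $T:=N\delta$.

At each of the times $0,T,2T,\dots$, reset the clock to zero and do the following.

1. Let $p(0)$ be the current measurement.
2. For $j=0,1,\dots$ with $jh<T$, compute a uInfC action $\nu_j$ at $p(jh)$. On $[jh,(j+1)h)$, put $\nu(t):=\nu_j$ and continue $p$ with constant velocity $f(p(jh),\nu_j)$.
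3. Put $p_k:=p(k\delta)$ and $m_k:=\delta^{-1}\int_{k\delta}^{(k+1)\delta}f(p_k,\nu(t))\,dt$. For $k<N$, select $u_k$ among the values of $\nu$ on $[k\delta,(k+1)\delta)$ so that $D_k:=\delta\sum_{i<k}(f(p_i,u_i)-m_i)$ satisfies
$$\|D_N\|+\delta\sum_{k<N}\|D_k\|\le\lambda,\qquad\max_{k\le N}\|D_k\|\le\rho/2. \tag{7}$$
4. Apply $u_0,\dots,u_{N-1}$.

**Theorem 2.** *Let Assumption 1 hold, and fix decay data for $(f,V)$. In normalized units, let $\alpha^2=\lambda$ and*

$$\bar e\le\lambda,\qquad\bar q\le\lambda,\qquad\eta\le\lambda,\qquad\varepsilon\le\lambda^3 .$$

*Suppose that either $\delta\le\lambda^2/36$, or*

$$\delta\le\frac{\lambda}{120\sqrt n}\quad\text{and}\quad\delta\sqrt{\ln(1/\delta)}\le\frac{\rho}{250}. \tag{8}$$

*Then, for $x(0)\in\Omega_b$, Step 3 is always feasible, and every trajectory of Algorithm 1 satisfies*

$$V(x(t))\le\max\{V(x(0))-\tfrac13\omega t,\ a\}+\rho\qquad\text{for all }t\ge0. \tag{9}$$

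*In particular, for every continuous CLF and all $R>r>0$, Algorithm 1 $(R,r)$-stabilizes (1) under these bounds, with the data of Lemma 1.*

*Proof (Sketch).* The estimate (6) holds for the model trajectory $p$, and Lemma 3 provides (7). By Gronwall's inequality, the true state ends each window within $12\lambda$ of $p$. The measurement error thus enters once per window rather than once per sample. See Appendix E. ∎

**Remark 2.** The second inequality in (8) follows from the first if $\rho\ge1/10$, and also if $\omega\ge10^{-900}$. A recent preprint [16] states that every finite sequence in $\mathcal B_1$ can be signed so that all partial sums have norm at most $C\sqrt n$, with $C$ absolute. Using these signs in Appendix C gives $\|S_k\|\le2C\sqrt n$, so (8) could be replaced by $\delta\le\lambda/(\max\{120,4C\}\sqrt n)$. Our theorems do not rely on [16].

**Remark 3.** Step 3 is a finite search with a checkable stopping condition. We do not claim that it is efficient throughout the range (8). For $\delta\le\lambda^2/36$, independent random selection succeeds with probability at least $1/3$ per trial, by Appendix C. For $\delta\le\lambda/(120n)$, one can use the linear-algebraic selection of Bárány and Grinberg [15], which gives $\|S_k\|\le4n$.

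## IV. Case study: Limits of the tolerances

Let $0<\gamma\le1/100$. Call $(f,V)$ *$\gamma$-admissible* if Assumption 1 holds and, in the original units, the pair has the decay data

$$a=1,\quad b=10,\quad K=3,\quad L=M=100,\quad\rho=1/3,\quad\omega=\gamma/300 .$$

For such pairs, Theorems 1 and 2 steer $\Omega_{10}$ into $\Omega_2$. The rescaling (4) involves only absolute constants, and the second inequality in (8) follows from the first.

We say that a controller *fails* if some trajectory from $\Omega_{10}$ does not eventually remain in $\Omega_2$.

**Theorem 3.** *Let $\alpha,\delta\in(0,1]$. The uInfC controller fails on some $\gamma$-admissible pair with $n\le3$ if any one of the following holds, even when all other errors vanish:*

$$\delta\ge\gamma^2,\qquad\bar e\ge6\gamma\delta,\qquad\varepsilon\ge4\gamma\delta,\qquad\bar q\ge2\gamma,\qquad\eta\ge\gamma .$$

In the next theorem, a *controller* is any deterministic rule that computes $u_k$ from $\hat x_0,\dots,\hat x_k$, with full knowledge of $f$ and $V$.

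**Theorem 4.** *Let $n\ge2$. There is a $\gamma$-admissible pair in dimension $n$ on which every controller fails if any one of the following holds, even when all other errors vanish:*

$$\delta\ge\max\{(70\gamma)^2,\ 70\gamma/\sqrt n\},\qquad\bar e\ge6\gamma,\qquad\bar q\ge2\gamma .$$

Together, Theorems 2 and 4 determine the worst-case tolerances of this class up to absolute constants:

$$\delta\asymp\max\{\omega^2,\omega/\sqrt n\},\qquad\bar e\asymp\omega,\qquad\bar q\asymp\omega .$$

Algorithm 1 attains all three at once. We make no optimality claim for $\varepsilon$ and $\eta$ in Theorem 2.

**Remark 4.** Definition 2 of [1] asks for bounds on $\bar e$ and $\varepsilon$ that are valid for all sufficiently small $\delta$. Part 5 of Appendix F shows that uInfC need not have this property, even for a piecewise linear global CLF. This is the chattering effect known from [5], [7]. Theorem 1 of [1] must therefore be read with $\bar e$ and $\varepsilon$ depending on $\delta$. Its proof does choose $\varepsilon$ after $\delta$. Its $\delta$-independent bound on $\bar e$ comes from estimating $V_\alpha(\hat x_k)-V_\alpha(x_k)$ by $L_V\delta\bar e$, where a Lipschitz constant $L_V$ yields only $L_V\bar e$. Algorithm 1 above does have the uniform property.

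## V. Conclusion

For locally Lipschitz systems, inexact InfC feedback is robustly practically stabilizing for every continuous CLF. Its tolerances are explicit and sharp in order in the worst case. A predictive variant removes their dependence on the sampling time. Under the overshoot condition in (8), it reaches the best worst-case orders of sampling time, measurement error and disturbance available to any controller.

## VI. Appendix

### A. Proof of Lemma 1

Choose $a>0$ with $\Omega_{2a}\subseteq\mathcal B_r$, and $b\ge a$ with $\mathcal B_R\subseteq\Omega_b$. The set $\mathbb X:=\Omega_{a+b}+\mathcal B_1$ is compact, so Assumption 1 provides $L,M>0$ satisfying (D1). Let $\bar w>0$ be the smaller of $La$ and $\min\{w(x):x\in\mathbb X,\ V(x)\ge a\}$.

By uniform continuity, there is $d>0$ such that $V(x)-V(y)\le\bar w/(100L)$ whenever $x\in\mathbb X$ and $\|x-y\|\le d$. Put

$$K:=\max\Big\{a,\ \frac{\bar w}{M},\ \frac{\max_{\mathbb X}V}{d}\Big\},\qquad\omega:=\frac{\bar w}{KM},\qquad\rho:=\frac{a}{K\ell}.$$

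Then $\omega\le1$, $\ell\rho\le1$ and $K\ell\omega=\bar w/L\le a=K\ell\rho$. This gives $\rho\ge\omega$, the required inclusions, and (D3). Property (D2) holds for $\|x-y\|\le d$ by the choice of $d$. For $\|x-y\|>d$, it follows from $V(x)-V(y)\le V(x)\le Kd$. ∎

### B. Proof of Lemma 2

(a) Let $d=\|x-y\|$. From $\Phi_x(y)\le V(x)+\varepsilon$ and (D2) we get $d^2/(2\lambda)\le d+3\lambda/2$, so $d\le3\lambda$. Clearly $V_\alpha\le V$. By (D2) again,

$$V_\alpha(x)\ge V(x)-\lambda+\min_{s\ge0}\Big(\frac{s^2}{2\lambda}-s\Big)=V(x)-\tfrac32\lambda .$$

(b) Expanding the square gives

$$V_\alpha(x')\le\Phi_{x'}(y)=\Phi_x(y)+\langle\zeta,x'-x\rangle+\frac{\|x'-x\|^2}{2\lambda}.$$

(c) Let $z$ minimize the continuous coercive function $\Phi_x(\cdot)+\|\cdot-y\|^2/(2\lambda)$. Then

$$\Phi_x(z)+\frac{\|z-y\|^2}{2\lambda}\le\Phi_x(y)\le V_\alpha(x)+\varepsilon\le\Phi_x(z)+\varepsilon .$$

So $z$ is an $\varepsilon$-minimizer and $\|z-y\|^2\le2\lambda\varepsilon$. With $\xi:=(x+y-2z)/\lambda$, the minimality of $z$ reads

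$$V(z')\ge V(z)+\langle\xi,z'-z\rangle-\|z'-z\|^2/\lambda\qquad\text{for all }z'.$$

Hence $\xi\in\partial_PV(z)$. Finally, $\xi-\zeta=2(y-z)/\lambda$. ∎

### C. Proof of Lemma 3

It suffices to find a random selection with

$$\mathbb E\|S_k\|\le A\quad\text{for all }k,\qquad\mathbb E\max_k\|S_k\|\le B. \tag{10}$$

By Markov's inequality, each of the two conclusions then fails with probability at most $1/3$.

For the first pair $(A,B)$, draw the $c_k$ independently with means $m_k$. Then $S_k$ is a martingale with $\mathbb E\|S_k\|^2\le k$, and Doob's inequality gives (10).

For the second pair, we use the following result.

> **Theorem** ([14, Theorem 1]). For $v_1,\dots,v_P\in\mathcal B_1\subset\mathbb R^n$, there are random signs $\sigma_i\in\{-1,1\}$ such that $Y_t:=\sum_{i\le t}\sigma_iv_i$ satisfies $\mathbb E\exp(\langle Y_t,\theta\rangle^2/100)\le2$ for every $t\le P$ and every unit vector $\theta$.

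This implies $\mathbb E\langle Y_t,\theta\rangle^2\le100$. Take a $1/2$-net of the unit sphere with at most $5^n$ points, so that $\|Y\|\le2\max_\theta\langle Y,\theta\rangle$ over the net. Summing over the net and over $t$ gives $\mathbb E\exp(\max_t\|Y_t\|^2/400)\le2P\,5^n$. By Jensen's inequality,

$$\mathbb E\|Y_t\|\le10\sqrt n,\qquad\mathbb E\max_t\|Y_t\|\le20\sqrt{\ln(2P\,5^n)}. \tag{11}$$

By Carathéodory's theorem, each $m_k$ is a convex combination of at most $n+1$ points of $C_k$. Assume first that all weights are multiples of $2^{-J}$. Following [13], we remove one binary digit at each of the stages $j=J,\dots,1$.

At stage $j$, all weights are multiples of $2^{-j}$. In each $C_k$ they sum to one, so an even number of them are odd multiples. Pair up the corresponding points within each $C_k$, and list all pairs $(c,c')$ in order of increasing $k$. Their number $P$ satisfies $2P\le(n+1)N\le2^nN$.

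Apply the quoted theorem to the vectors $(c-c')/2$. For a pair with sign $\sigma$, add $\sigma2^{-j}$ to the weight of $c$ and subtract it from that of $c'$. The new weights are nonnegative multiples of $2^{1-j}$ with unchanged sums. For each $k$, the sum of the first $k$ barycenters changes by $2^{1-j}Y_t$, where $t$ is the number of pairs from $C_0,\dots,C_{k-1}$.

After stage 1, each $C_k$ carries a single point $c_k$ of weight one. Apply (11) at each stage, conditionally on the earlier ones. Since $\sum_j2^{1-j}\le2$,

$$\mathbb E\|S_k\|\le20\sqrt n,\qquad\mathbb E\max_k\|S_k\|\le40\sqrt{\ln(10^nN)}\le61\sqrt n+40\sqrt{\ln N}.$$

General weights are limits of dyadic ones. The laws on the finite set $\prod_kC_k$ form a compact set, so (10) passes to the limit. ∎

### D. Proof of Theorem 1

#### Part 1: Preliminaries

Let $x\in\Omega_{b+\rho}$ and $\|\hat x-x\|\le\lambda\delta$. Let $u$ be a uInfC action at $\hat x$, with associated $y$ and $\zeta$. Since $\varepsilon\le\lambda^3$, Lemma 2 provides $z$ and $\xi\in\partial_PV(z)$ with

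$$\|\zeta\|\le3,\qquad y,z\in\mathcal B_{3\lambda}(\hat x),\qquad\|z-y\|\le\lambda,\qquad\|\xi-\zeta\|\le3\lambda .$$

The points $\hat x,y,z$ lie in $\mathcal B_{4\lambda}(x)\subseteq\mathbb X$.

#### Part 2: Establishing the decay rate

Suppose that $V(\hat x)\ge a+4\lambda$. Then $V(z)\ge a$ by (D2). Using (D1), (3) and (D3), we obtain

$$\begin{aligned}\langle\zeta,f(\hat x,u)\rangle&\le\langle\zeta,f(y,u)\rangle+9\lambda\\&\le\inf_v\langle\zeta,f(y,v)\rangle+10\lambda\\&\le\inf_v\langle\zeta,f(z,v)\rangle+13\lambda\\&\le\inf_v\langle\xi,f(z,v)\rangle+16\lambda\le-84\lambda .\end{aligned} \tag{12}$$

#### Part 3: Decay over one sample

Let $x^+$ be any point with

$$\|x^+-\hat x-\delta f(\hat x,u)\|\le3\lambda\delta. \tag{13}$$

In particular, $\|x^+-\hat x\|\le2\delta$. We claim that

$$V_\alpha(x^+)\le\max\{V_\alpha(x)-\tfrac23\omega\delta,\ a+5\lambda\}. \tag{14}$$

*Case 1: $V(\hat x)\ge a+4\lambda$.* Lemma 2(a) and (b), applied at $x$ with an exact minimizer, give

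$$V_\alpha(\hat x)\le V_\alpha(x)+3\lambda\delta+\lambda\delta^2/2\le V_\alpha(x)+4\lambda\delta .$$

Lemma 2(b) at $\hat x$, together with (12) and (13), gives

$$V_\alpha(x^+)\le V_\alpha(\hat x)+\lambda\delta-84\lambda\delta+9\lambda\delta+\frac{2\delta^2}{\lambda}\le V_\alpha(\hat x)-72\lambda\delta .$$

The net decrease is at least $68\lambda\delta\ge\frac23\omega\delta$.

*Case 2: $V(\hat x)<a+4\lambda$.* Here $V_\alpha(x^+)\le\Phi_{x^+}(\hat x)\le V(\hat x)+2\delta^2/\lambda\le a+5\lambda$.

#### Part 4: Decay along trajectories

For later use, we allow $V(x(0))\le b+\rho/2$. We show by induction that $x_k\in\mathbb X$ and

$$V_\alpha(x_k)\le\max\{V(x(0))-\tfrac23\omega k\delta,\ a+5\lambda\}. \tag{15}$$

This is clear for $k=0$. If it holds for $k$, then $V(x_k)\le V_\alpha(x_k)+2\lambda\le b+\rho$, so $\mathcal B_\rho(x_k)\subseteq\mathbb X$. The speed in this ball is at most $1+\lambda$. Hence the solution exists on the whole sample and stays in $\mathbb X$, within $2\delta$ of both $x_k$ and $\hat x_k$. Therefore

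$$\|x_{k+1}-\hat x_k-\delta f(\hat x_k,u_k)\|\le\bar e+2\delta^2+\bar q\delta\le3\lambda\delta .$$

Now (14) gives (15) for $k+1$.

For $t\in[k\delta,(k+1)\delta]$, property (D2) and Lemma 2(a) give $V(x(t))\le V_\alpha(x_k)+3\lambda+2\delta$. Combining this with (15) and $3\delta\le\lambda$ proves (6). With the data of Lemma 1, the trajectory thus stays in $\Omega_{b+\rho}$, and lies in $\Omega_{a+\rho}\subseteq\mathcal B_r$ for $t\ge3b/(2\omega)$. ∎

The same induction proves (6) for the Euler polygon with $\hat x_k=x_k$ and $x_{k+1}=x_k+\delta f(x_k,u_k)$. Its speed is at most one, and (13) holds trivially.

### E. Proof of Theorem 2

Under either hypothesis, $\delta\le\lambda/120$. Consider one window $[0,T]$ whose initial state satisfies $V(x_0)\le b+24\lambda$.

#### Part 1: The model trajectory

We have $p(0)\in\mathcal B_\lambda(x_0)\subseteq\mathbb X$, so (D2) gives $V(p(0))\le V(x_0)+2\lambda\le b+\rho/2$. The curve $p$ is an Euler polygon with step $h=\lambda^2$, and $\varepsilon\le\lambda h$. By the last paragraph of Appendix D,

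$$V(p(t))\le\max\{V(x_0)-\tfrac23\omega t,\ a\}+11\lambda\le b+\rho. \tag{16}$$

Thus $\mathcal B_\rho(p(t))\subseteq\mathbb X$, and $p$ is 1-Lipschitz.

#### Part 2: Feasibility of the rounding

Apply Lemma 3 to $C_k=\{f(p_k,\nu(t)):k\delta\le t<(k+1)\delta\}$, so that $D_k=\delta S_k$. Since $\delta\le1/N$, the conditions (7) follow from $6A\delta\le\lambda$ and $3B\delta\le\rho/2$.

If $\delta\le\lambda^2/36$, the first pair gives $6A\delta=3B\delta\le6\sqrt\delta\le\lambda$. Under (8), the second pair gives $6A\delta=120\sqrt n\,\delta\le\lambda$ and

$$3B\delta\le183\sqrt n\,\delta+120\,\delta\sqrt{\ln(1/\delta)}\le2\lambda+0.48\rho\le\rho/2 .$$

#### Part 3: Tracking

Take any selection satisfying (7), and put $E_k:=x_k-p_k-D_k$. We show by induction that $\|E_k\|\le11\lambda$ for $k\le N$. Initially, $\|E_0\|\le\lambda$.

Suppose the bound holds up to some $k<N$. Then $\|x_k-p_k\|\le11\lambda+\rho/2$, so the solution stays in $\mathcal B_{2\delta}(x_k)\subseteq\mathbb X$ during the next sample. By (D1),

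$$\begin{aligned}\|x_{k+1}-x_k-\delta f(p_k,u_k)\|&\le\delta(\|E_k\|+\|D_k\|+2\delta+\lambda),\\ \|p_{k+1}-p_k-\delta m_k\|&\le\delta(\delta+h).\end{aligned}$$

Since $3\delta+h\le\lambda$, it follows that

$$\|E_{k+1}\|\le(1+\delta)\|E_k\|+\delta\|D_k\|+2\lambda\delta .$$

Iterating, and using (7) and $N\delta\le1$, we get

$$\|E_{k+1}\|\le(1+\delta)^N(\lambda+\lambda+2\lambda)\le11\lambda .$$

This completes the induction. By (7),

$$\|x(T)-p(T)\|\le12\lambda,\qquad\|x(t)-p(t)\|\le12\lambda+\rho/2\quad\text{on }[0,T]. \tag{17}$$

#### Part 4: Decay from window to window

Since $T\ge0.99$, we have $24\lambda\le\omega T/3$. Hence (16), (17) and (D2) yield

$$\begin{aligned}V(x(T))&\le\max\{V(x_0)-\tfrac13\omega T,\ a+24\lambda\},\\ V(x(t))&\le\max\{V(x_0)-\tfrac23\omega t,\ a\}+24\lambda+\rho/2\quad\text{on }[0,T].\end{aligned}$$

By the first inequality, the next window again starts in $\Omega_{b+24\lambda}$. Iterate the first inequality over the completed windows, and apply the second in the current one. As $48\lambda\le\rho/2$, this proves (9). With the data of Lemma 1, the trajectory lies in $\mathcal B_r$ for $t\ge3b/\omega$. ∎

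### F. Proofs of Theorems 3 and 4

#### Part 1: Preliminaries

Both functions $V$ used below are 3-Lipschitz and satisfy $V(x)\ge\|x\|$. With $\mathbb X=\mathcal B_{12}$, properties (D1) and (D2) are immediate in every example. It remains to check (D3), where $KM\omega=\gamma$.

In Parts 2–4, write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ and put

$$V(x)=|s|+2\|z\|,\qquad g(x)=-\gamma\operatorname{sat}(s)+\|z\|,$$

where $\operatorname{sat}$ is the projection onto $[-1,1]$. For $\theta=(g(x),-z)$,

$$\mathcal D_\theta V(x)\le-\gamma\min\{|s|,1\}-\|z\|\le-\gamma\min\{V(x),1\}.$$

By (2), property (D3) holds as soon as $(g(x),-z)\in\operatorname{co}f(x,\mathbb U)$ on $\mathbb X$.

#### Part 2: Disturbance and sampling time, for any controller

Let $\mathbb U=\{v_1,\dots,v_n\}\subset\mathbb R^{n-1}$ be the vertices of a regular simplex, with $\|v_i\|=1$ and $\langle v_i,v_j\rangle=-1/(n-1)$ for $i\ne j$. Consider

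$$\dot s=g(x),\qquad\dot z=-z+u .$$

This pair is admissible because $0\in\operatorname{co}\mathbb U$. The disturbance $q=(2\gamma,0)$ forces $\dot s\ge\gamma$, which proves the claims on $\bar q$ in both theorems.

Now let $q=0$, and take any SH input. Fix an integer $m$ with $1\le m\le n/2$. Let $t=(k+\vartheta)\delta$, with $k$ a nonnegative integer and $0\le\vartheta\le1/4$. Let $\beta_i\delta$ be the time for which $u=v_i$ during $[t,t+m\delta]$.

This interval consists of $m-1$ full samples and two pieces of lengths $\vartheta\delta$ and $(1-\vartheta)\delta$. Hence $\sum_i\beta_i=m$ and

$$\sum_i\beta_i^2\ge m-1+\vartheta^2+(1-\vartheta)^2\ge\frac{5m}8 .$$

Consequently,

$$\Big\|\sum_i\beta_iv_i\Big\|^2=\frac{n\sum_i\beta_i^2-m^2}{n-1}\ge\frac m8 .$$

Integrating $u=\dot z+z$ over the interval gives

$$\delta\sqrt{m/8}\le\|z(t)\|+\|z(t+m\delta)\|+\int_t^{t+m\delta}\|z\|\,d\tau .$$

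This holds on a quarter of every sample. Averaging over $t$ yields

$$Z:=\liminf_{t\to\infty}\frac1t\int_0^t\|z\|\,d\tau\ge\frac{\delta\sqrt{m/8}}{4(2+m\delta)} .$$

If $\delta>1$, take $m=1$ to get $Z\ge1/34>\gamma$. If $\delta\le1$, take $m=\lfloor\min\{n/2,1/\delta\}\rfloor$. Then $m\delta\le1$ and $m\ge\min\{n,1/\delta\}/4$, so

$$Z\ge\frac{\min\{\delta\sqrt n,\sqrt\delta\}}{68}.$$

Under the hypothesis of Theorem 4 on $\delta$, this again exceeds $\gamma$. Since $\dot s\ge\|z\|-\gamma$, we conclude that $s(t)\to\infty$ for every SH input.

#### Part 3: Measurement error, for any controller

Consider

$$\dot s=g(x),\qquad\dot z=z+u,\qquad\|u\|\le24 .$$

This pair is admissible because $u=-2z$ is available on $\mathbb X$. For a given input, let $x^\beta=(s^\beta,z^\beta)$ be the solution starting at $(0,\beta e_1)$. Since $\operatorname{sat}$ is nondecreasing,

$$\|z^\beta(t)-z^{\beta'}(t)\|=|\beta-\beta'|\mathrm e^t,\qquad|s^\beta(t)-s^{\beta'}(t)|\le|\beta-\beta'|\mathrm e^t. \tag{18}$$

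Fix a controller, and put $W_j=[j\ln4,(j+1)\ln4)$. We construct nested closed intervals $I_j$ of length $2\gamma4^{-j}$, starting from $I_0=[0,2\gamma]$.

At the sampling times in $W_j$, report the state $x^{\beta_j}$, where $\beta_j$ is the midpoint of $I_j$. By causality, this determines the input up to the end of $W_j$. By (18), the measurement error on $W_j$ is at most $4\sqrt2\gamma<6\gamma$ for every $\beta\in I_j$.

Let $G(\beta)=\int_{W_j}\|z^\beta\|\,dt$. If $\beta$ lies in the first quarter of $I_j$ and $\beta'$ in the last, then (18) gives

$$G(\beta)+G(\beta')\ge\gamma4^{-j}\cdot3\cdot4^j=3\gamma .$$

Thus $G\ge3\gamma/2$ throughout one of these two quarters. Call that quarter $I_{j+1}$.

For $\beta\in\bigcap_jI_j$, all reported measurements are admissible. The coordinate $s^\beta$ increases by at least $(3/2-\ln4)\gamma>0$ over every $W_j$, so the controller fails. This completes the proof of Theorem 4. ∎

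#### Part 4: Sampling time and control accuracy, for uInfC

Let $n=3$, and take four actions:

$$f(x,1)=(g(x),-z),\qquad f(x,2)=(g(x),0),\qquad f(x,\pm)=(0,\pm e_1).$$

Action 1 makes the pair admissible. At $x=(3,z)$ with $z\ne0$, the exact minimizer of $\Phi_x$ is

$$y=\big(3-\alpha^2,\ \max\{0,1-2\alpha^2/\|z\|\}\,z\big).$$

*An equilibrium.* Suppose $\alpha^2\ge\gamma/2$, and let $x=(3,\gamma e_2)$. Then $y=(3-\alpha^2,0)$. The objective in (3) equals $-\gamma$ for actions 1 and 2, and zero for the actions $\pm$. So action 2 is optimal. Since $f(x,2)=0$, uInfC fails.

*A periodic orbit.* For any $\alpha\in(0,1]$, let $x^\pm=(3,\pm\delta e_1/2)$, and put

$$c=\min\{2,\delta/(2\alpha^2)\},\qquad d=\max\{0,\delta/2-2\alpha^2\}\le1/2 .$$

At $x^\pm$ we have $\zeta=(1,\pm ce_1)$. The actions $\mp,\pm,1,2$ have the objective values

$$-c,\qquad c,\qquad-\gamma+d-cd,\qquad-\gamma+d,$$

respectively. If $d>0$, then $c=2$ and action $\mp$ is optimal. If $d=0$, action $\mp$ is always within $\gamma$ of the optimum, and it is optimal when $c\ge\gamma$. The latter holds if $\alpha^2<\gamma/2$ and $\delta\ge\gamma^2$.

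Action $\mp$ moves $x^\pm$ to $x^\mp$, along an orbit on which $3\le V\le4$. Together, the two constructions prove failure for every $\alpha\in(0,1]$ whenever $\delta\ge\gamma^2$ or $\eta\ge\gamma$.

#### Part 5: Measurement error and InfC accuracy, for uInfC

Let $n=2$, write $x=(s,z)$, and take

$$\dot x=\gamma u,\qquad\mathbb U=\{\pm(4,-4),\pm(1,1)\},\qquad V(x)=\min\{|s|+2|z|,\ 2|s|+|z|\}.$$

We have $\mathcal B_1\subseteq\operatorname{co}\mathbb U$. By homogeneity, $\theta=-\gamma x/\|x\|$ gives $\mathcal D_\theta V(x)\le-\gamma$ for $x\ne0$. So $V$ is a global CLF and the pair is admissible.

For $s,z\ge2$ and $\alpha\le1$,

$$V_\alpha(x)=\min\{s+2z,\ 2s+z\}-\tfrac52\alpha^2 .$$

The two branches correspond to $\zeta=(1,2)$ and $\zeta=(2,1)$. Their unique optimal actions are $(4,-4)$ and $(-4,4)$, respectively.

Let $x^\pm=(3,3)\pm\gamma\delta(2,-2)$. The exact action at $x^\pm$ is $\pm(4,-4)$, whereas the opposite action moves $x^\pm$ to $x^\mp$ in one sample. The opposite action is produced in each of two situations.

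- The state $x^\pm$ is measured as $x^\mp$. This is an error of $4\sqrt2\gamma\delta<6\gamma\delta$.
- The optimizer returns the minimizer of the other branch. This is an $\varepsilon$-minimizer for $\varepsilon=4\gamma\delta$.

In either case the trajectory is periodic with $8\le V\le9$. This completes the proof of Theorem 3. ∎
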